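# The Strength of Weak Generators: Mode Coverage by a Permutation Test

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak classifier can be boosted into a strong one. The known counterparts for generative models, including the pointwise coverage theorem of Zhong et al., rely on a discriminator that is assumed to find the generator's errors. We prove a boosting theorem that needs no discriminator. Suppose that a generator with computable density is within total variation distance $1-\beta$ of the law of $k$ independent data points. We turn it into a sampler whose squared Hellinger distance from the data distribution is $O(\log(2/\beta)/k)$. The sampler filters proposals by a permutation test. It makes $\mathrm{poly}(1/\beta)$ calls to the generator and assumes nothing else about the data. It follows that, for every class of distributions closed under powers, efficient weak learning with a generator and an evaluator implies efficient strong learning with a generator. We also prove that the rate is optimal and that access to the density is necessary. Reweighting single samples, the usual route to boosting, cannot give such a theorem.

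## 1 Introduction

A generator can be close to a distribution $P$ in a global distance and still omit some of its modes. Zhong, Mo, Xiao, Chen and Zheng [1] therefore asked for a pointwise guarantee on the generated density:

$$g(x)\ge\psi\,p(x).\tag{1}$$

They assumed that every distribution on the data space can be fitted within a moderate total variation distance $\gamma$. By repeatedly reweighting the data, they built a mixture that attains a constant $\psi\le1/8$ on all but very small sets.

Their result points toward a generative version of Schapire's theorem that weak learning implies strong learning [2], but one step is missing. A classifier's errors are revealed by the labels. A generator's errors lie where $g(x)$ is small compared with $p(x)$, and $p$ is unknown. The algorithm of [1] leaves this comparison to a discriminator and assumes that the discriminator is accurate. So the basic question remains: *can a weak generative learner be boosted efficiently, on the true distribution, with no other learner to help it?*

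We show that it can, if it is trained on *packs* of $k$ independent samples. Define the *overlap* of two distributions by

$$\operatorname{ov}(G,Q)=\int\min(g,q)=1-D_{\mathrm{TV}}(G,Q).$$

We require only $\operatorname{ov}(G,P^{\otimes k})\ge\beta$, where $\beta$ may be inverse polynomial in $k$. The remaining mass of $G$ is arbitrary, and its coordinates may depend on each other in any way. The table shows what a black-box booster can achieve.

| The weak generator fits | It provides | Outcome |
|---|---|---|
| packs | samples and densities | error $\to0$ and $\psi\to1$, at the optimal rate (Theorems 1, 3a) |
| packs | samples only | $\psi\to\beta$, and no better (Proposition 1, Theorem 3b) |
| every reweighting of single samples, within $\gamma$ | samples and densities | a mode of any mass below $\gamma$ can be lost (Theorem 3a) |

The limits are as $k\to\infty$, and (1) holds outside a set whose mass tends to zero. Theorem 3a shows that such an exceptional set is unavoidable.

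### 1.1 A Swapping Analysis

Suppose that Alice holds a real pack $x$ and Bob holds a generated pack $y$. At each of the $k$ positions they toss a coin, and on heads they exchange entries. They then check whether $g(x)g(y)$ has dropped. The unknown product $\prod_i p(x_i)p(y_i)$ is unchanged by the exchange, so the comparison sees only the errors of $g$.

**Motivating example.** Let $P$ have a main mode of mass $0.9$, and let $P'$ be $P$ conditioned on that mode. Take

$$G=0.01\,P^{\otimes k}+0.99\,P'^{\otimes k}.$$

The ratio of $g$ to the true pack density is about $0.9^{-k}$ on packs that lie entirely in the main mode. On all other packs it is $0.01$. Suppose Bob's pack comes from $P'^{\otimes k}$. For large $k$, the exchange very likely spreads Alice's rare entries over both packs, and the product drops. If his pack comes from $P^{\otimes k}$, the original arrangement is statistically the same as any other.

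Both observations hold in general. A real pack passes the test by symmetry, whatever $g$ is. Conversely, suppose that two packs differ systematically in some feature. Among their $2^k$ rearrangements, exponentially few show so large a difference. If many rearrangements have density as high as the original, then such originals carry exponentially little mass under $G\otimes G$.

**Takeaway from the analysis.** The generator's own density can serve as a discriminator against every feature at once. Two difficulties remain. The second argument applies only to real packs on which $g$ is large enough, and we cannot recognize those. Also, the final sampler must reuse a fixed collection of real packs, so the feature that it gets wrong may depend on that collection. Sections 3 and 4 resolve both.

## 2 Related Work

Generative boosting has been studied with additive mixtures [1, 3] and with multiplicative corrections [4, 5]. Discriminator rejection sampling [6] filters a generator, as we do. The guarantees of these methods assume access to the data density, or to a classifier of a specified quality. We train no classifier.

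Packing was introduced in PacGAN [7], where the discriminator sees several independent generated samples. The generated pack then has a product law, and closeness of packs directly gives closeness of single samples. Our generator has an arbitrary joint law, and each of its marginals can be almost entirely wrong.

Learning with generators and evaluators was defined by Kearns et al. [8]. Amplification through products is familiar for functions [9, 10]. For sampling, direct product theorems are known for read-once branching programs [11] and for $\mathsf{NC}^0$ [12], and they use the structure of those models. Theorem 1 is a uniform black-box direct product theorem for all samplers with computable density. It also gives a sampling improver in the spirit of [13].

Chen et al. [14] bound the coverage of models obtained by likelihood maximization and by tournaments. Hypothesis selection [15, 16] competes with the best of a list of known densities. These results need a candidate that is already good, which a weak generator does not supply.

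Several of our tools are borrowed. Monte Carlo permutation tests go back to Dwass [17]. Exchanging coordinates is the crossover move of evolutionary Monte Carlo [18]. The antisymmetric product in Appendix A.2 is used in two-sample testing by betting [19]. The hidden random supports of Appendix C are a standard lower-bound device, as in [15]. To our knowledge, the filter and the resulting boosting theorem are new.

## 3 Algorithm

**Swaps.** For packs $x,y\in\mathcal X^k$ and $I\subseteq[k]$, let $\sigma_I(x,y)$ be the pair obtained by exchanging $x_i$ and $y_i$ for every $i\in I$. The algorithm uses a *score* $s:\mathcal X^k\to[0,\infty)$, which is the density $g$ or an approximation of it. Write $S(x,y)=s(x)s(y)$.

**Algorithm overview.** We train one generator and store $N$ real packs, called *anchors*. Any anchor can veto a proposal. Anchors rarely veto real packs, so we need not know which anchors are the informative ones.

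> **Algorithm 1: Filtering a generator of packs**
>
> *Training.*
> 1. Train $G$ on samples from $P^{\otimes k}$.
> 2. Store fresh anchors $X^1,\dots,X^N\sim P^{\otimes k}$.
>
> *Generating one sample.*
>
> 3. Draw $Y\sim G$.
> 4. For each $j$, draw fresh uniform subsets $I_1,\dots,I_R$ of $[k]$. Anchor $j$ *vetoes* if $S(X^j,Y)>S(\sigma_{I_l}(X^j,Y))$ for all $l\le R$.
> 5. If some anchor vetoes, return to Line 3. Otherwise output $Y_i$ for a uniform $i\in[k]$.

The output is always an entry of the proposal, and generation uses no new data. We write $\widehat P$ for the law of the output given $G$ and the anchors.

## 4 Theoretical Analysis

### 4.1 Preliminaries

**Notation.** Densities are taken with respect to a $\sigma$-finite measure on $\mathcal X$ and its powers. They are denoted by lowercase letters. Put $\mathbf P=P^{\otimes k}$, with density $\mathbf p$. For a law $\nu$ on packs, $\bar\nu$ is the law of a uniformly chosen entry.

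**Hellinger distance and coverage.** Let $H^2(Q,P)=\int(\sqrt q-\sqrt p)^2$. For every measurable $E$ and every $\psi\in(0,1)$,

$$D_{\mathrm{TV}}(Q,P)\le H,\qquad \big|\sqrt{Q(E)}-\sqrt{P(E)}\big|\le H,\qquad P(q<\psi p)\le\frac{H^2}{(1-\sqrt\psi)^2}.\tag{2}$$

These follow, respectively, from Cauchy–Schwarz, the triangle inequality in $L^2(E)$, and restricting the integral to $\{q<\psi p\}$.

**Accurate scores.** Given $\beta$, call $s$ *$\tau$-accurate*, for $\tau\ge0$, if

$$\int s\le1\qquad\text{and}\qquad \mathbb E_G\big(\ln(g/s)-\tau\big)_+\le\beta\tau.\tag{3}$$

This holds whenever $e^{-\tau}g\le s\le g$. In particular, $s=g$ is $0$-accurate. An *explicit generator* is a sampler together with a routine that computes a score with $g/2\le s\le g$.

Finally, let $a(x,y)$ be the probability that anchor $x$ does not veto $y$.

### 4.2 Guarantee of Pointwise Data Coverage

The first lemma says that real packs are rarely rejected. All proofs for this subsection are in Appendix A.

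**Lemma 1.** *For every score, $\iint\mathbf p(x)\mathbf p(y)\,(1-a(x,y))\,dx\,dy\le1/(R+1)$.*

The second lemma says that packs which pass the test have nearly the correct marginal. Here $r$ is the part of the data distribution on which the score is large enough.

**Lemma 2.** *Suppose $\int s\le1$ and $0\le r\le\min(\mathbf p,\kappa s)$, where $\kappa\ge1$. Put $\bar a(y)=\int r(x)a(x,y)\,dx$. Then every probability density $\nu$ on $\mathcal X^k$ satisfies*

$$\frac k{32}\,H^2(\bar\nu,P)\le\frac12\ln(\kappa R)+\mathbb E_\nu\ln\frac{\nu}{s\,\bar a}.$$

Since this holds for every $\nu$, it applies to a law that depends on the anchors. That gives the main result.

**Theorem 1.** *Let $\beta,\delta\in(0,1)$. Suppose that $\operatorname{ov}(G,P^{\otimes k})\ge\beta$ and that $s$ is $\tau$-accurate. Run Algorithm 1 with*

$$N=\Big\lceil\frac2\beta\ln\frac3\delta\Big\rceil,\qquad R=\Big\lceil\frac{6N}{\beta\delta}\Big\rceil.$$

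*With probability at least $1-\delta$ over the anchors, each proposal is accepted with probability at least $\beta/2$, and*

$$H^2(\widehat P,P)\le\frac{80\ln R+144\tau}{k}=O\Big(\frac{\ln(2/(\beta\delta))+\tau}{k}\Big).\tag{4}$$

Write $L=\ln(2/(\beta\delta))+\tau$. By (2), for every $\eta\in(0,1)$, condition (1) holds with $\psi=1-\eta$ outside a set of mass $O(L/(\eta^2k))$. Moreover, every set of mass at least $CL/(\eta^2k)$, for an absolute constant $C$, receives its correct probability up to a factor $1\pm\eta$. These statements concern the true distribution, and they do not depend on its dimension or entropy.

We now state the counterpart of Schapire's theorem. Let $\mathcal C=\bigcup_m\mathcal C_m$ be a class of distributions on bit strings, graded by a size $m$ that bounds the string length. It is *closed under powers* if, for some integer $c$, $P\in\mathcal C_m$ implies $P^{\otimes k}\in\mathcal C_{(km)^c}$. Examples are graphical models of bounded degree, with or without hidden variables, and the outputs of classical or quantum circuits of a given depth.

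**Corollary 1 (weak learning implies strong learning).** *Let $\mathcal C$ be closed under powers. Suppose that a learner, given $m$ and samples from any $P\in\mathcal C_m$, runs in time $\mathrm{poly}(m)$ and returns circuits for an explicit generator whose expected overlap with $P$ is at least $1/\mathrm{poly}(m)$. Then another learner runs in time $\mathrm{poly}(m,1/\varepsilon,1/\delta)$ and, with probability at least $1-\delta$, returns a sampling circuit within total variation distance $\varepsilon$ of $P$.*

### 4.3 Insights from the Analysis

The proofs for this subsection are in Appendix B.

**The hypothesis and the cost.** For a fixed $P$, fitting packs becomes more demanding as $k$ grows. Theorem 3a shows that a black-box booster cannot avoid this demand. The filter itself is cheap. One output takes $O(\beta^{-4}\delta^{-1}\ln^2(3/\delta))$ score evaluations in expectation, independently of $k$.

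**Estimated density.** Rescaling $s$ does not change the algorithm, so no normalizing constant is needed. If $\ln s$ is an evidence lower bound whose mean gap under $G$ is $\Lambda$, then (3) holds with $\tau=\Lambda/\beta$. For fixed $\beta$, a gap of $o(k)$ per pack therefore suffices.

**Working without data.** If the overlap exceeds one half, the generator can supply its own anchors.

**Theorem 2.** *Let $\operatorname{ov}(G,P^{\otimes k})\ge\beta>1/2$ and $s=g$. Draw $N=\lceil\ln(3/\delta)/(2(\beta-\frac12)^2)\rceil$ anchors from $G$, and set $R=\lceil6N/(\beta\delta)\rceil$. Accept a proposal when fewer than $N/2$ anchors veto it. Then the conclusions of Theorem 1 hold, with $H^2(\widehat P,P)\le80\ln R/k$.*

The threshold $1/2$ is sharp, because $\frac12(P^{\otimes k}+P'^{\otimes k})$ does not determine $P$.

**Generators without densities.** A GAN provides only samples. Packing still gives coverage, by an entropy inequality familiar from parallel repetition [20].

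**Proposition 1.** *If $\operatorname{ov}(G,P^{\otimes k})\ge\beta$, then $\bar G\ge\beta Q$ for some distribution $Q$ with $H^2(Q,P)\le\ln(1/\beta)/k$.*

**Generalization without packs.** Zhong et al. also considered generalization for a finite family $\mathcal G$. Their bound presupposes a mixture that satisfies (1), for the true density, at every sample. If one can afford to enumerate $\mathcal G$, the Soft-Bayes update [21] removes this presupposition.

**Proposition 2.** *Let $\mathcal G$ be a finite family of densities on $\mathcal X$. Let $\beta,\varepsilon\in(0,1)$, $\eta\in(0,\frac12)$ and $\psi=(1-2\eta)\beta$. Suppose that, for each mixture $h$ of $\mathcal G$ with $P(h<\psi p)>\varepsilon$, some member of $\mathcal G$ has overlap at least $\beta$ with $P(\,\cdot\mid h<\psi p)$. Then $n\ge2\ln(|\mathcal G|/\delta)/(\eta^2\beta\varepsilon)$ samples suffice to find, with probability at least $1-\delta$, a mixture with $P(h<\psi p)\le\varepsilon$.*

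This takes time proportional to $|\mathcal G|$, which is typically exponential. The next section shows that a weak training procedure cannot in general replace the enumeration.

## 5 Hard Instances

In Theorem 3, $\mathcal X=\{0,1\}^d$ and $n=\lfloor2^{d/25}\rfloor$. We let $d\to\infty$ with the other parameters fixed. Computation is unrestricted. The proofs for this section are in Appendices C and D.

**Black-box boosters.** A *reweighting booster with pack size $k$* receives $n$ samples from $P$. It makes at most $n$ adaptive requests to a trainer, and then outputs any distribution $\widehat P$. A request takes one of two forms:

- an explicitly described distribution on $\mathcal X^k$, such as a weighted training set;
- a nonzero filter $w:\mathcal X^k\to[0,1]$, which stands for the law $\mathbf P_w\propto w\,\mathbf P$.

A *$\beta$-trainer* answers with the full description of a distribution whose overlap with the request is at least $\beta$. For a filter, this promise applies when $\mathbb E_{\mathbf P}w\ge1/n$, so that training examples could be obtained by rejection.

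**Theorem 3.** *Fix $k\ge1$ and $\beta\in(0,1)$.*

*(a) Let $0<\varepsilon<1-\beta^{1/k}$. For every reweighting booster with pack size $k$, there are a distribution $P$ and a $\beta$-trainer with the following property. With probability $1-o(1)$, some set $E$ has $P(E)\ge\varepsilon$ and $\widehat P(E)\le2^{-d/2}$.*

*(b) Suppose that a booster uses real samples only in training, and accesses $G$ only by drawing independent packs. Suppose that it sees at most $n$ points in training and in producing one output. Then there are $P$ and $G$ with $\operatorname{ov}(G,P^{\otimes k})\ge\beta$ and $\mathbb E\operatorname{ov}(\widehat P,P)\le\beta+o(1)$.*

*(c) Let $k$ be even. Suppose that a procedure samples from $P$ and $G$ and evaluates $g$, touching at most $n$ points in all. Then there are $P$ and $G$ with $\operatorname{ov}(G,P^{\otimes k})\ge(2k)^{-1/2}$ such that, given $x\sim P$, it estimates $p(x)$ within a factor less than $2$ with probability at most $\frac12+o(1)$.*

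For $k=1$, part (a) says that reweighting may lose as much mass as a single weak generator does. For general $k$, we have $1-\beta^{1/k}\ge\frac12\min\{1,\ln(1/\beta)/k\}$. Thus, for $\beta\le1/2$, constant $\delta$ and $\tau=0$, the rate (4) is optimal up to a constant whenever it is nontrivial. This remains true against boosters that combine packing with adaptive reweighting.

Parts (b) and (c) explain the form of Corollary 1. A black-box booster needs a density as input, and it cannot in general return one.

**A computational separation.** Reweighting also fails for an efficient learner that the booster may inspect. We use the hardness of learning parity with noise (LPN) in the low-noise regime studied in [22]. Let $z\in\mathbb F_2^d$ be uniform and let $\rho=\lceil\ln^2d\rceil/d$. The assumption is that no polynomial-time algorithm distinguishes, with constant advantage, uniform pairs from pairs $(v,\langle v,z\rangle+e)$ with $v$ uniform and $e\sim\mathrm{Bernoulli}(\rho)$.

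**Theorem 4.** *There is an efficiently samplable class of distributions on strings of length $\mathrm{poly}(d)$ with the following properties.*

*(a) For every fixed $\gamma\in(0,1)$, a polynomial-time learner fits every reweighting $P_w$ within total variation distance $\gamma$. Here $w$ is given by a polynomial-size circuit that may read both $x$ and the true value $p(x)$, and $\mathbb E_Pw\ge1/\mathrm{poly}(d)$. The learner succeeds with probability $1-o(1)$, and returns an explicit generator that runs in expected polynomial time.*

*(b) Under the LPN assumption, no polynomial-time learner for the class returns, with probability at least $2/3$, an efficient explicit generator with $P(\widehat p<2^{-\sqrt d}p)\le1/(2d)$.*

Part (a) covers the reweightings that the ideal algorithm of [1] uses in $O(\log d)$ rounds. Part (b) rules out every efficient method that outputs a mixture of explicit generators, however its discriminators are trained. It makes no claim about outputs that are only samplers.

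## 6 Conclusion

Weak generative learning can be boosted efficiently without knowing where the generator is wrong. Training on packs makes the generator contain the data distribution, and a permutation test on its own density removes the rest. The resulting error rate is optimal. We leave open whether an accurate evaluator can also be recovered efficiently when the overlap is a fixed constant.

---

# Supplementary Document

## A Theoretical Analysis Details

### A.1 Proof of Lemma 1

Let $X,Y\sim\mathbf P$ and the uniform subsets $I_0,\dots,I_R$ all be independent. The pair $\sigma_{I_0}(X,Y)$ has the same law as $(X,Y)$. Applied to this pair, the test compares the values of $S$ at

$$\sigma_{I_0}(X,Y),\quad\sigma_{I_0\triangle I_1}(X,Y),\quad\dots,\quad\sigma_{I_0\triangle I_R}(X,Y).$$

The $R+1$ subsets that appear here are independent and uniform, so the values are exchangeable. The first is the strict maximum with probability at most $1/(R+1)$. ∎

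### A.2 Proof of Lemma 2

**Step 1: symmetrization.** Let $I$ be a uniform subset of $[k]$. By a union bound and Markov's inequality,

$$S(x,y)\,a(x,y)\le R\,S(x,y)\Pr_I\big[S(\sigma_I(x,y))\ge S(x,y)\big]\le R\,\mathbb E_I\,S(\sigma_I(x,y)).$$

Fix a measurable $f:\mathcal X\to[-\frac18,\frac18]$, and put

$$F(x,y)=\prod_{i=1}^k\big(1+f(y_i)-f(x_i)\big)>0.$$

Each factor and its swapped version average to $1$. The swaps are independent, so $\mathbb E_I\,F\circ\sigma_I=1$ everywhere. Each $\sigma_I$ is an involution that preserves the reference measure. Using $r\le\kappa s$, we get

$$\iint r(x)s(y)\,a\,F\le\kappa R\iint F\;\mathbb E_I\,S\circ\sigma_I=\kappa R\iint S\;\mathbb E_I\,F\circ\sigma_I\le\kappa R.\tag{5}$$

**Step 2: removing the anchor.** Let $c=\mathbb E_P[f+4f^2]$, and define

$$F_0(x)=\exp\Big(\sum_i\big(f(x_i)+2f(x_i)^2-c\big)\Big),\qquad W(y)=\exp\Big(\frac12\sum_i\big(f(y_i)-2f(y_i)^2-c\big)\Big).$$

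For $t=f(y_i)-f(x_i)\ge-\frac14$, we have

$$\ln(1+t)\ge t-t^2\ge t-2f(x_i)^2-2f(y_i)^2.$$

Hence $W(y)^2\le F(x,y)F_0(x)$.

For $u=f+2f^2$ we have $|u|\le\frac54|f|\le1$, and so $e^u\le1+u+u^2\le1+f+4f^2$. Therefore $\mathbb E_{\mathbf P}F_0\le((1+c)e^{-c})^k\le1$.

By Cauchy–Schwarz,

$$\int s\,\bar a\,W\le\Big(\iint r(x)s(y)\,a\,F\Big)^{1/2}\Big(\iint r(x)s(y)\,a\,F_0\Big)^{1/2}\le\sqrt{\kappa R}.\tag{6}$$

The first factor is bounded by (5). The second is at most $1$ because $r\le\mathbf p$, $a\le1$ and $\int s\le1$.

**Step 3: choosing $f$.** Let $K=\mathbb E_\nu\ln(\nu/(s\bar a))$. This is a relative entropy with respect to a measure of mass at most $1$, so it lies in $[0,\infty]$. We may assume that it is finite. Jensen's inequality and (6) give

$$\mathbb E_\nu\ln W=K+\mathbb E_\nu\ln\frac{s\bar aW}{\nu}\le K+\tfrac12\ln(\kappa R).\tag{7}$$

Let $q$ be the density of $\bar\nu$. With $0/0=0$, take

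$$f=\frac18\cdot\frac{q-p}{q+p},\qquad\Delta=\int\frac{(q-p)^2}{q+p}.$$

Then $\int(q-p)f=\Delta/8$ and $\int(q+p)f^2=\Delta/64$. Therefore

$$\mathbb E_\nu\ln W=\frac k2\int\big[(q-p)f-(2q+4p)f^2\big]\ge\frac k2\Big(\frac\Delta8-\frac\Delta{16}\Big)=\frac{k\Delta}{32}.$$

Finally, $\Delta\ge H^2(\bar\nu,P)$ because $q+p\le(\sqrt q+\sqrt p)^2$. Combining this with (7) proves the lemma. ∎

### A.3 Proof of Theorem 1

**Marked anchors.** Let $\kappa=e^{3\tau}$ and

$$r=\min(g,\mathbf p)\,\mathbf 1\{g\le\kappa s\}.$$

By (3) and Markov's inequality, $G(g>\kappa s)\le\beta/2$. If $\tau=0$, this probability is zero. Thus $\int r\ge\beta/2$, and $r$ satisfies the hypothesis of Lemma 2.

For the analysis only, mark each anchor $X^j$ independently with probability $r(X^j)/\mathbf p(X^j)$. Let $m_j$ be the indicator of the mark. For every $y$,

$$\mathbb E\big[m_j\,a(X^j,y)\big]=\bar a(y).\tag{8}$$

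**Three events.** Each of the following fails with probability at most $\delta/3$.

1. *Some anchor is marked.* The failure probability is at most $(1-\beta/2)^N$.

2. *$\sum_j\int\mathbf p(y)(1-a(X^j,y))\,dy\le\beta/2$.* By Lemma 1, the left side has mean at most $N/(R+1)\le\beta\delta/6$. Apply Markov's inequality.

3. *$V:=\sum_j\int g(y)\,\dfrac{m_j\,a(X^j,y)}{\bar a(y)}\,dy\le3N/\delta$.* Here $0/0=0$, and a positive number divided by $0$ is $\infty$. By (8) and Tonelli's theorem, $\mathbb EV\le N$. Apply Markov's inequality.

Assume that all three hold.

**Acceptance.** A proposal $y$ is accepted with probability $A(y)=\prod_ja(X^j,y)$. A union bound and the first event give

$$1-\sum_j\big(1-a(X^j,y)\big)\le A(y)\le\sum_jm_j\,a(X^j,y).\tag{9}$$

By the left inequality and the second event,

$$Z:=\int gA\ge\int\min(g,\mathbf p)\,A\ge\beta-\beta/2=\beta/2.$$

**Accuracy.** The accepted pack has density $\nu=gA/Z\le2g/\beta$, and $\widehat P=\bar\nu$. By the right inequality in (9) and the third event,

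$$\mathbb E_\nu[1/\bar a]\le V/Z\le6N/(\beta\delta)\le R.$$

By (3), $\mathbb E_\nu(\ln(g/s))_+\le\tau+(2/\beta)\beta\tau=3\tau$. Using Jensen's inequality and $2/\beta\le R$,

$$\mathbb E_\nu\ln\frac{\nu}{s\bar a}\le\ln\frac2\beta+\mathbb E_\nu\Big(\ln\frac gs\Big)_++\ln\mathbb E_\nu\frac1{\bar a}\le2\ln R+3\tau.$$

Lemma 2 now gives $\frac k{32}H^2(\widehat P,P)\le\frac52\ln R+\frac92\tau$, which is (4). The conclusions do not involve the marks, so they hold with probability at least $1-\delta$ over the anchors alone. ∎

### A.4 Proof of Corollary 1

On samples from $P^{\otimes k}$, the weak learner has expected overlap at least $b=1/\mathrm{poly}(km)$. One run therefore has overlap at least $b/2$ with probability at least $b/2$.

Make $T=\lceil(2/b)\ln(2/\delta)\rceil$ independent runs. Let $G$ be the uniform mixture of their outputs, and let $s$ be the average of their scores. Then $g/2\le s\le g$. With probability at least $1-\delta/2$, we also have $\operatorname{ov}(G,P^{\otimes k})\ge\beta:=b/(2T)$.

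Apply Theorem 1 with $\tau=\ln2$ and confidence parameter $\delta/2$. The bound (4) becomes $O(\ln(2km/\delta)/k)$. It is at most $\varepsilon^2/9$ for some $k=O(\varepsilon^{-2}\ln(2m/(\varepsilon\delta)))$. By (2), the total variation error is then at most $\varepsilon/3$.

Stop after $\lceil(2/\beta)\ln(3/\varepsilon)\rceil$ proposals, which adds at most $\varepsilon/3$. Implement the uniform choices with enough fair bits to add at most another $\varepsilon/3$. With the anchors hard-wired, the result is a circuit that can be built in polynomial time. ∎

## B Proofs for Section 4.3

### B.1 Proof of Theorem 2

Take $r=\min(g,\mathbf p)$ and $\kappa=1$. Mark $X^j\sim G$ with probability $r(X^j)/g(X^j)$, so that (8) still holds. We modify the first two events of Appendix A.3.

The first event is now that more than $N/2$ anchors are marked. By Hoeffding's inequality, it fails with probability at most $e^{-2N(\beta-1/2)^2}\le\delta/3$.

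In the second event, sum only over marked anchors. Since $r\le\mathbf p$, Lemma 1 bounds the mean as before.

On the first event, a proposal is accepted if no marked anchor vetoes it, and it is rejected if all marked anchors do. Hence (9) holds with its left sum restricted to marked anchors. The rest of the proof is unchanged. ∎

### B.2 Proof of Proposition 1

Let $\nu=\min(g,\mathbf p)/\operatorname{ov}(G,\mathbf P)$, with marginals $\nu_i$, and let $Q=\bar\nu$. Then $g\ge\beta\nu$, so $\bar G\ge\beta Q$. Also $\nu\le\mathbf p/\beta$. Relative entropy dominates $H^2$, is convex, and is superadditive against a product measure. Thus

$$kH^2(Q,P)\le kD_{\mathrm{KL}}(Q\|P)\le\sum_iD_{\mathrm{KL}}(\nu_i\|P)\le D_{\mathrm{KL}}(\nu\|\mathbf P)\le\ln(1/\beta).\qquad∎$$

### B.3 Proof of Proposition 2

Let $b=\eta\beta\varepsilon$, and start from uniform weights $w_1$ on $\mathcal G$. Put $h_t=\sum_gw_t(g)\,g$. On seeing the sample $x_t$, set

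$$w_{t+1}(g)=w_t(g)\,\frac{1+b\,g(x_t)/h_t(x_t)}{1+b}.$$

Here we read $0/0$ as $1$. The weights stay positive and sum to $1$. The output is $h=\frac1n\sum_{t\le n}h_t$.

Fix $g$, and let $\xi_t=\ln(1+b\,g(x_t)/h_t(x_t))$. Since $w_{n+1}(g)\le1$, we have $\sum_t\xi_t\le nb+\ln|\mathcal G|$.

Let $u_t=1-\mathbb E[e^{-\xi_t}\mid x_1,\dots,x_{t-1}]$. Since $1-u_t\le e^{-u_t}$, the variable $\exp\sum_t(u_t-\xi_t)$ has mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $g$ satisfies

$$\sum_tu_t\le nb+2\ln(|\mathcal G|/\delta)\le nb(1+\eta).$$

The function $h\mapsto bg/(h+bg)$ is convex. Therefore

$$\int_{\{g>0\}}\frac{p\,g}{h+bg}\le\frac1{nb}\sum_tu_t\le1+\eta\qquad\text{for all }g\in\mathcal G.\tag{10}$$

Suppose that $E=\{h<\psi p\}$ has $P(E)>\varepsilon$. By hypothesis, there is a $g$ for which $g'=\min(g,\,p\mathbf 1_E/P(E))$ has integral at least $\beta$. Where $g'>0$,

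$$h+bg'\le(\psi+\eta\beta)p=(1-\eta)\beta p.$$

The integrand in (10) is increasing in $g$. So the integral is at least $\int g'/((1-\eta)\beta)\ge1/(1-\eta)>1+\eta$, a contradiction. ∎

## C Proof of Theorem 3

Let $U$ be uniform on $\mathcal X$, let $\mathbf U=U^{\otimes k}$, and let $M=\lfloor2^{d/3}\rfloor$. In each part we choose the instance at random. A fixed hard instance then exists by averaging.

### C.1 Part (a)

Choose $\varepsilon'>\varepsilon$ with $\varepsilon'<1-\beta^{1/k}$. Draw $u_1,\dots,u_M$ independently from $U$, and set

$$P=(1-\varepsilon')U+\frac{\varepsilon'}M\sum_j\delta_{u_j}.$$

The trainer returns an explicitly described request unchanged. On a filter $w$ it returns $\mathbf U_w$, unless this would break its promise, in which case it returns $\mathbf P_w$. It is a $\beta$-trainer by construction.

Condition on the booster's coins, on its samples, and on the indices $j$ that produced those samples. The unused $u_j$ remain independent and uniform. Consider the *ideal run*, in which every filter $w$ is answered by $\mathbf U_w$. Its filters and its output are fixed by the conditioning.

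Take one of these filters. A pack from $\mathbf P$ that contains no used index and repeats no index is uniform, on average over the unused $u_j$. So the conditional mean of $\mathbb E_{\mathbf P}w$ is within $(kn+k^2)/M$ of $\mathbb E_{\mathbf U}w$.

Changing one $u_j$ changes $\mathbb E_{\mathbf P}w$ by at most $k/M$. By the Efron–Stein inequality, its conditional variance is at most $k^2/M$. Chebyshev's inequality and a union bound show that, with probability $1-O(nM^{-1/2})$, every filter of the ideal run satisfies

$$|\mathbb E_{\mathbf P}w-\mathbb E_{\mathbf U}w|\le M^{-1/4}.$$

Suppose also that $\mathbb E_{\mathbf P}w\ge1/n$. Since $\mathbf P\ge(1-\varepsilon')^k\mathbf U$, for large $d$ we get

$$\mathbf P_w\ge(1-\varepsilon')^k\,(1-nM^{-1/4})\,\mathbf U_w\ge\beta\,\mathbf U_w.$$

The answer $\mathbf U_w$ then keeps the promise. So the actual run equals the ideal run with probability $1-o(1)$.

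Let $E$ be the set of unused $u_j$. Then $P(E)\ge\varepsilon'(1-n/M)\ge\varepsilon$ for large $d$. In the ideal run, $\mathbb E\widehat P(E)\le M2^{-d}\le2^{-2d/3}$. Markov's inequality finishes the proof. ∎

### C.2 Part (b)

Let $P$ and $P'$ be the empirical laws of two independent lists of $M$ uniform points. Put $G=\beta P^{\otimes k}+(1-\beta)P'^{\otimes k}$. Each generated pack thus has a hidden coin that selects its list. With probability $1-o(1)$, all $2M$ points are distinct.

Let $E$ consist of the points of the first list that were not seen in training. When the points are distinct, $\operatorname{ov}(\widehat P,P)\le\widehat P(E)+n/M$. It remains to bound the probability that one output lies in $E$.

At a cost of $n^2/M$ in probability, we may assume that every draw uses a new list position. The observed points are then independent and uniform, so the booster's view is independent of the hidden coins. There are three cases.

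- The output was seen in training. Then it is not in $E$.
- The output was never observed. This case contributes at most $M2^{-d}$.
- The output first appeared in a pack generated after training. That pack is determined by the booster's view. Unless the lists collide, the output lies in $E$ only if the coin of that pack selected $P$. This case contributes at most $\beta+o(1)$. ∎

### C.3 Part (c)

Choose uniformly random sets $B_0$ and $B_1$ of strings beginning with $0$ and $1$, respectively. A fair coin decides whether their sizes are $(M,4M)$ or $(4M,M)$. Let $P$ give each set mass $1/2$, spread uniformly.

Let $G$ be $\mathbf P$ conditioned on having exactly $k/2$ entries in each set. Its overlap with $\mathbf P$ is $\binom k{k/2}2^{-k}\ge(2k)^{-1/2}$. On its support,

$$g=\binom k{k/2}^{-1}(4M^2)^{-k/2},$$

whatever the outcome of the coin.

Consider the following simulation, which does not use the coin. Each sampled point, including the test point $x$, gets its first bit from the correct law. It is then chosen uniformly among the strings with that bit which have not yet appeared. Evaluations of $g$ use the constant above, and treat only previously sampled points as members of $B_0\cup B_1$.

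This simulation can be coupled with the real interaction until a sampled point repeats or a query contains an unsampled member of $B_0\cup B_1$. These events have total probability $O(n^2/M+nM2^{-d})=o(1)$. In the simulation, the estimate is independent of the coin. The two possible values of $p(x)$ differ by a factor of $4$, so no estimate is within a factor less than $2$ of both. ∎

## D Proof of Theorem 4

**The class.** We hide a subspace in uniform noise, as in [23]. Let $t=\lceil d/\ln d\rceil$ and $\mathcal X=\mathbb F_2^{t\times d}\times\mathbb F_2^t$. Let $U$ be uniform on $\mathcal X$, with constant density $u$. For $z\in\mathbb F_2^d$, let $U_z$ be uniform on $E_z=\{(A,Az):A\in\mathbb F_2^{t\times d}\}$. Put

$$P_z=(1-\alpha)U+\alpha U_z,\qquad\text{where}\quad\alpha+(1-\alpha)2^{-t}=(1-\rho)^t.$$

Since $\rho t=\ln d+o(1)$ and $\rho^2t=o(1)$, we have $\alpha=(1+o(1))/d$.

**Part (a).** The density of $P_z$ takes two known values. A filter therefore amounts to two known functions: $w_1$, used on $E_z$, and $w_0$, used elsewhere. Let $Q$ be the reweighted law. Then $Q\le KP_z$, where $1/K$ is the inverse polynomial lower bound on $\mathbb E_{P_z}w$.

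Let $\ell=\lceil2d/t\rceil\le2\ln d+1$. The learner performs $\lceil d(2/\gamma)^\ell\rceil=\mathrm{poly}(d)$ trials. In each trial it draws $\ell$ samples $(A,b)$ from $Q$ and solves the equations $Az'=b$. If the solution $z'$ is unique, it draws $d$ more samples, and accepts $z'$ if one of them lies in $E_{z'}$.

If some $z'$ is accepted, the learner returns the reweighting of $P_{z'}$. Otherwise it returns $U_{w_0}$.

For $z'\ne z$, we have $Q(E_{z'})\le K2^{-t}$. So, with probability $1-o(1)$, no wrong solution is accepted.

Suppose $Q(E_z)\ge\gamma/2$. In one trial, all $\ell$ samples lie in $E_z$ with probability at least $(\gamma/2)^\ell$. By a union bound over nonzero kernel vectors, their matrices fail to have joint rank $d$ with probability at most

$$2^d(K2^{-t})^\ell\le K^\ell2^{-d}=2^{-\Omega(d)}.$$

Hence $z$ is accepted with probability $1-o(1)$, and the output is exactly $Q$.

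Suppose instead $Q(E_z)<\gamma/2$. Then $\mathbb E_Uw_0\ge1/(2K)$, so $U_{w_0}(E_z)\le2K2^{-t}$. The laws $Q$ and $U_{w_0}$ agree after conditioning on the complement of $E_z$. They are therefore within distance $\gamma$ for large $d$, and either possible output is good.

In both cases the output can be sampled by rejection in expected polynomial time. Its density is known up to an acceptance probability of at least $1/(2K)$. Estimating this probability by sampling gives the required score with probability $1-o(1)$.

**Part (b).** Group $t$ LPN samples as $(A,Az+e)$, and multiply both parts by a uniformly random invertible $t\times t$ matrix $B$. The matrix $BA$ is uniform and independent of $Be$. The vector $Be$ is zero with probability $(1-\rho)^t$, and is otherwise uniform over nonzero vectors. So the result has law exactly $P_z$. The same operation turns uniform pairs into samples from $U$.

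Run the supposed learner on the transformed samples, and let $s$ be the score that it returns. Set

$$E=\{s\ge\alpha\,2^{t/2}u/2\}.$$

Suppose that the samples come from $P_z$ and that the learner succeeds. On $E_z$ we have $p\ge\alpha2^tu$. Also $s\ge\widehat p/2$, and $\sqrt d\le t/2$ for large $d$. Hence

$$P_z(E)\ge\alpha-\frac1{2d}\ge\frac1{3d}.$$

On the other hand, $\sum_xs(x)\le1$ gives $U(E)\le2^{1-t/2}/\alpha$.

The distinguisher measures the frequency of $E$ on $d^3$ fresh transformed samples, and on $d^3$ uniform samples of its own. It answers "LPN" if the first frequency exceeds the second by at least $1/(6d)$. It enforces the polynomial time bounds on the learner and on the score throughout.

On LPN samples, it answers "LPN" with probability at least $2/3-o(1)$. On uniform pairs, the two frequencies have the same mean whatever $E$ is, so by Chebyshev's inequality it answers "LPN" with probability $o(1)$. This contradicts the assumption. ∎
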